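# Depth Patterns with an Estimated Reference Distribution: Stationary Time Series and Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth patterns, introduced by Betken and Schnurr, record how consecutive observations of a multivariate time series are ordered by Tukey's halfspace depth. For stationary series and an estimated reference distribution, their relative frequencies were known to be consistent along a random sequence of reference sample sizes. We show that they converge almost surely however the two sample sizes grow. Under weak dependence and regularity conditions we prove asymptotic normality, with an explicit term for the effect of estimating the depth. We then drop stationarity. For paths with stationary ergodic increments that spread in all directions, every limit point of the frequencies is a mixture of the ordinal pattern distributions of one-dimensional projections. Under an invariance principle, every such mixture is a limit point. This gives a strong law for isotropic walks without moment or mixing conditions, and closed-form limits for models used in animal tracking.

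## 1 Introduction

The ordinal pattern of $p$ real numbers is the list of their ranks (Bandt and Pompe, 2002). Points of $\mathbb R^d$ have no canonical ranks. Betken and Schnurr (2024) proposed to rank them from the center outwards, by their halfspace depth in a reference distribution $Q$, and called the result a *depth pattern*. Counting these patterns in moving windows shows how a time series approaches and leaves the center of $Q$.

Think of an animal whose position is recorded every hour. Its home range is not known in advance. Hence $Q$ has to be replaced by the empirical distribution of $m$ reference points, often the $n$ recorded positions themselves. Do the pattern frequencies converge? How large is their error? And what do they measure if the animal has no home range and wanders like a random walk?

The main theorem of Betken and Schnurr (2024, Theorem 4.1) partly answers the first question. For stationary ergodic series it gives consistency along some sequence $m=m_n$ that depends on the outcome. The natural choice $m=n$ is not covered. Their central limit theorem requires $Q$ to be known, and they study random walks by simulation. We strengthen their main theorem in three ways.

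1. Under the same assumptions, the frequencies converge almost surely as $\min(n,m)\to\infty$ (Theorem 3.1).
2. Under weak dependence and regularity conditions, they are asymptotically linear and normal (Theorem 3.2). The dimension is arbitrary, $Q$ need not be elliptical, and the reference sample may be the series itself.
3. For non-stationary paths with stationary ergodic increments that spread in all directions, we locate their almost sure limit points. Under an invariance principle we determine these exactly and obtain a necessary and sufficient condition for convergence (Theorem 4.2).

Section 2 collects definitions and earlier results. Sections 3 and 4 treat stationary series and non-stationary paths, respectively. Section 5 evaluates the limits for movement models, and Section 6 discusses what remains open. An empirical process estimate is proved in the appendix.

## 2 Mathematical background and earlier results

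Throughout, $p\ge2$ is fixed and $C$ denotes a constant that may change from line to line. For $x\in\mathbb R^d$ and $\phi$ in the unit sphere $\mathcal S^{d-1}$, let $H_{x,\phi}=\{z:\langle z-x,\phi\rangle\ge0\}$. Write $\mathcal H$ for the class of these halfspaces.

**Definition 2.1.** The *halfspace depth* of $x$ in $Q$ is $D_Q(x)=\inf_\phi Q(H_{x,\phi})$. A direction attaining the infimum is called *minimal* at $x$.

The upper level sets of $D_Q$ are convex, and $\|D_Q-D_{Q'}\|_\infty\le\sup_{H\in\mathcal H}|Q(H)-Q'(H)|$. The class $\mathcal H$ has finite Vapnik–Chervonenkis (VC) dimension. Its indicators are pointwise limits of those of a countable subclass, so such suprema can be taken over a countable set.

**Definition 2.2** (Betken and Schnurr, 2024). The *depth pattern* $\Pi_Q(x_1,\dots,x_p)$ is the vector with $i$-th entry $\#\{j:D_Q(x_j)\ge D_Q(x_i)\}$. The set of possible patterns is $T_p$. The patterns without ties form the set $S_p$ of permutations.

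For a time series $X$, put $\mathbf X_t=(X_t,\dots,X_{t+p-1})$ and $n'=n-p+1$. For a reference series $Y$ on the same probability space, put $Q^{(m)}=m^{-1}\sum_{j\le m}\delta_{Y_j}$. We compare
$$
\hat q_{n,m}(\pi)=\frac1{n'}\sum_{t\le n'}1\{\Pi_{Q^{(m)}}(\mathbf X_t)=\pi\},\qquad 
\hat p_n(\pi)=\frac1{n'}\sum_{t\le n'}1\{\Pi_{Q}(\mathbf X_t)=\pi\}
$$
and $p_Q(\pi)=P(\Pi_Q(\mathbf X_1)=\pi)$. Betken and Schnurr call $Y=X$ case (C), and a general $Y$ case (D).

**Definition 2.3.** Let $(Z_t)_{t\in\mathbb Z}$ be stationary, and let $\beta_k$ be the absolute regularity coefficient between $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t>k)$. A series $U_t=F((Z_{t+j})_{j\in\mathbb Z})$ is a *1-approximating functional* with constants $a_k$ if there are approximants $U_t^{(k)}=F_k(Z_{t-k},\dots,Z_{t+k})$ with $E\|U_t-U_t^{(k)}\|\le a_k$. We call it *weakly dependent* if $\sum_k(\sqrt{a_k}+\beta_k)<\infty$.

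If $X$ is weakly dependent, then so is $(\mathbf X_t)$, as a functional of $(Z_t,\dots,Z_{t+p-1})_t$.

We use Theorem 18.6.3 of Ibragimov and Linnik (1971) in the following form. If $W$ is a bounded real 1-approximating functional with $\sum_k(a_k+\beta_k)<\infty$, then
$$
\frac1{\sqrt n}\sum_{t\le n}(W_t-EW_1)\xrightarrow{\mathcal D}N(0,\sigma^2(W)),\qquad \sigma^2(W)=\operatorname{Var}W_1+2\sum_{j\ge2}\operatorname{Cov}(W_1,W_j). \tag{1}
$$

The following earlier work is closest to ours.

1. Betken and Schnurr (2024, Theorem 3.6) prove asymptotic normality of $\hat p_n$ for weakly dependent $X$. They assume that $D_Q$ and the distribution functions of $D_Q(X_j)-D_Q(X_1)$ are Lipschitz.
2. Limit theorems for univariate patterns include those of Sinn and Keller (2011), Schnurr and Dehling (2017), Betken et al. (2025) and Silbernagel et al. (2026). A univariate pattern is a fixed function of $p-1$ increments, whereas an empirical depth pattern depends on the whole reference sample.
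3. Massé (2004) studies $\sqrt m(D_{Q^{(m)}}-D_Q)$ for independent observations. He shows that this process need not converge weakly and relates its normality to uniqueness of minimal halfspaces.
4. Zuo and He (2006) study a depth rank sum for two independent i.i.d. samples. When the two distributions agree, symmetry cancels the first-order effect of estimating the depth. Consecutive observations of a time series generally lack this symmetry.

## 3 Depth patterns based on a stationary reference sample

In this section $X$ and $Y$ are stationary, $Y$ has marginal distribution $Q$, and $D=D_Q$. The smallest depth gap in a window is
$$V(\mathbf x)=\min_{i<j}|D(x_i)-D(x_j)|.$$
Betken and Schnurr link $m$ to $n$ in order to recover every single pattern. For the frequencies it is enough to recover most patterns, and no link is needed.

**Theorem 3.1.** *Let $X$ and $Y$ be stationary and ergodic, with $V(\mathbf X_1)>0$ almost surely. Then, almost surely, for every $\pi\in T_p$,*
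$$\hat q_{n,m}(\pi)\to p_Q(\pi)\qquad\text{as }\min(n,m)\to\infty.$$

*Proof.* Relative frequencies of a stationary ergodic sequence in $\mathbb R^d$ converge almost surely, uniformly over any countable VC class of Borel sets (Adams and Nobel, 2010, Theorem 1). Hence $\Delta_m=\|D_{Q^{(m)}}-D\|_\infty\to0$ almost surely. Fix a rational $r>0$. As soon as $2\Delta_m<r$, we have for all $n$
$$|\hat q_{n,m}(\pi)-\hat p_n(\pi)|\le\frac1{n'}\#\{t\le n':V(\mathbf X_t)\le r\}.$$
By the ergodic theorem, the right-hand side tends to $P(V(\mathbf X_1)\le r)$, and $\hat p_n(\pi)\to p_Q(\pi)$. Now let $r\downarrow0$. ∎

The distributional result needs two assumptions, one on the reference series and one on the law of a window.

**Assumption (R).** All one-dimensional projections of $Q$ onto unit vectors have densities bounded by a common constant $L$. Moreover, either $Y$ is absolutely regular with summable coefficients, or it is a 1-approximating functional with $\sqrt{a_k}+\beta_k=O(k^{-b})$ for some $b>1$.

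**Assumption (W).** There is an open set $O\subset\mathbb R^d$ such that $\mathbf X_1$ takes values in $O^p$ and has a continuous density $f$ there. The bivariate densities $f_{ij}$, obtained by integrating out the other variables, are continuous on $O^2$ and satisfy $f_{ij}(x,y)\le h(x)h(y)$. Here $h:O\to(0,\infty)$ is integrable, and the image of $\eta(dx)=h(x)\,dx$ under $D$ has a density $\ell\in L^2(\mathbb R)$.

Under (R), $D$ is $L$-Lipschitz, and $(x,\phi)\mapsto H_{x,\phi}$ is continuous for the pseudometric $\rho(H,H')=Q(H\triangle H')$. Under (W), the Cauchy–Schwarz inequality gives $P(|D(X_i)-D(X_j)|\le r)\le2r\|\ell\|_2^2$ for $i<j\le p$, so
$$P(V(\mathbf X_1)\le r)\le Cr. \tag{2}$$
By Lemma 3.7 below, almost every $x\in O$ has a unique minimal direction $\phi(x)$. Put $H(x)=H_{x,\phi(x)}$.

We now define the term that accounts for estimating $Q$. Disintegrate $\eta=\int\eta_s\,ds$, where $\eta_s$ lives on $\{D=s\}$ and has mass $\ell(s)$. The measures $\lambda_s=\eta_s/h$ then disintegrate Lebesgue measure on $O$ along the depth contours.

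Let $\pi\in S_p$ and $i_k=\pi^{-1}(k)$, so that the pattern $\pi$ means $D(x_{i_1})>\dots>D(x_{i_p})$. For $1\le k<p$, fix $x_{i_k}=x$ and $x_{i_{k+1}}=y$, and integrate over the other $p-2$ variables to obtain
$$w_k(x,y)=\int f(\mathbf x)\prod_{l\ne k}1\{D(x_{i_l})>D(x_{i_{l+1}})\}.$$
Set
$$
\mu_\pi(dx,dy)=\sum_{k<p}w_k(x,y)\int\lambda_s(dx)\lambda_s(dy)\,ds,\qquad
\psi_\pi(z)=\int\big(1_{H(x)}(z)-1_{H(y)}(z)\big)\,\mu_\pi(dx,dy).
$$
The total mass $|\mu_\pi|$ is at most $(p-1)\|\ell\|_2^2$, and $\mu_\pi$ lives on $\{D(x)=D(y)\}$. Hence $\psi_\pi$ is bounded and $\int\psi_\pi\,dQ=0$. For $\pi\in T_p\setminus S_p$, put $\psi_\pi=0$.

**Theorem 3.2.** *Let $X$ be weakly dependent, and assume (R) and (W). Whatever the dependence between $X$ and $Y$, for every $\pi\in T_p$ and as $\min(n,m)\to\infty$,*
$$\hat q_{n,m}(\pi)=\hat p_n(\pi)+\frac1m\sum_{j\le m}\psi_\pi(Y_j)+o_P\big(n^{-1/2}+m^{-1/2}\big). \tag{3}$$
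*With $I_t=1\{\Pi_Q(\mathbf X_t)=\pi\}$, the following limits hold.*

*(a) If $(X_t,Y_t)_t$ is weakly dependent, in particular in case (C), then*
$$\sqrt n\big(\hat q_{n,n}(\pi)-p_Q(\pi)\big)\xrightarrow{\mathcal D}N\big(0,\sigma^2(I+\psi_\pi(Y))\big).$$

*(b) If $X$ and $Y$ are independent and $n/m\to c\in[0,\infty)$, then*
$$\sqrt n\big(\hat q_{n,m}(\pi)-p_Q(\pi)\big)\xrightarrow{\mathcal D}N\big(0,\sigma^2(I)+c\,\sigma^2(\psi_\pi(Y))\big).$$

**Remark 3.3.** By the Cramér–Wold device, the convergence holds jointly over all patterns. If $X_1,\dots,X_p$ are exchangeable, then $\mu_\pi$ is symmetric and $\psi_\pi=0$. In that case estimating $Q$ has no first-order effect.

**Example 3.4.** We verify (W) in two settings.

(i) Let $\mathbf X_1$ be non-degenerate Gaussian and $Q=P_{X_1}$. By affine invariance, take $Q=N(0,I_d)$, so that $D(x)=\Phi(-\|x\|)$ with $\Phi$ the standard normal distribution function. The eigenvalues of the covariance matrix of $(X_i,X_j)$ are positive and symmetric about $1$. They are therefore bounded by some $v<2$, and we may take $h(x)=Ce^{-\|x\|^2/(2v)}$. Then
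$$\int\ell^2=C\int_0^\infty r^{2d-2}e^{-r^2/v+r^2/2}\,dr<\infty.$$
Thus part (a) covers non-degenerate causal Gaussian vector ARMA series in every dimension.

(ii) Let $O$ lie in a ball $B$, let $f$ be bounded and continuous, and let $Q$ have any positive continuous density. Take $h$ constant. There is $c>0$ such that $Q(H_{x,\phi}\setminus H_{x+r\phi,\phi})\ge cr$ for all $x\in B$, all $\phi$ and $0<r\le1$. If $x\in B$ and $s<D(x)\le s+cr$, then moving $x$ by $r$ in a minimal direction leaves $\{D>s\}$. So $x$ lies in the convex set $B\cap\{D>s\}$, within distance $r$ of its boundary. Such points have volume at most $r$ times the surface area of $B$. Hence $\ell$ is bounded.

**Example 3.5.** The new term does not vanish in general. Let $O$ be the unit disc, and let $Q$ be the law on $O$ with uniform projections used by Betken and Schnurr (2024, Example 3.8). Then $D(x)=(1-\|x\|)/2$ and $H(x)=\{z:\langle z,x\rangle\ge\|x\|^2\}$.

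Let $p=2$, and let $X$ be the stationary Markov chain with
$$f(x,y)\propto1+\tfrac12x^{(1)}(1-2\|y\|^2),$$
where $x^{(1)}$ is the first coordinate of $x$. It has uniform marginals and satisfies Doeblin's condition, and (W) holds with constant $h$. Integration over circles gives
$$\psi_{(1,2)}(z)\propto\int_{\{\langle z,x\rangle\ge\|x\|^2\}}\|x\|\,x^{(1)}(1-2\|x\|^2)\,dx.$$
This function is continuous and is positive at $z=(1/2,0)$. For an independent i.i.d. reference sample and $c>0$, the variance in (b) is therefore strictly larger than for known $Q$.

*Proof of Theorem 3.2.* We enclose the random pattern indicator between deterministic functions taken from a finite list. The three lemmas we use are proved afterwards.

Let $\pi\in S_p$, and relabel the coordinates of a window so that $i_k=k$. Put $\varepsilon=m^{-1/2}$ and $G_m=\sqrt m(Q^{(m)}-Q)$, and fix $\delta>0$. By Proposition A.1, there is a finite set of bounded $\rho$-Lipschitz functions on $\mathcal H$ with the following property. For large $m$, with probability at least $1-\delta$, one of them satisfies $\|G_m-g\|_\infty\le\delta$. For each $g$ in this set, define
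$$D_\varepsilon(x)=\min_\phi\big(Q(H_{x,\phi})+\varepsilon g(H_{x,\phi})\big).$$
On the event $\|G_m-g\|_\infty\le\delta$ we have $\|D_{Q^{(m)}}-D_\varepsilon\|_\infty\le\delta\varepsilon$.

Let $\chi^+$ rise linearly from $0$ to $1$ on $[-3\delta,-2\delta]$, and let $\chi^-$ do so on $[2\delta,3\delta]$. Extend both by their boundary values. Define
$$J_\varepsilon^\pm(\mathbf x)=\prod_{k<p}\chi^\pm\Big(\frac{D_\varepsilon(x_k)-D_\varepsilon(x_{k+1})}\varepsilon\Big),\qquad J_0(\mathbf x)=1\{\Pi_Q(\mathbf x)=\pi\}.$$
On the same event, for all $\mathbf x$,
$$J_\varepsilon^-(\mathbf x)\le1\{\Pi_{Q^{(m)}}(\mathbf x)=\pi\}\le J_\varepsilon^+(\mathbf x). \tag{4}$$
Put $M=3\delta+2\|g\|_\infty$. Then $J^\pm_\varepsilon=J_0$ wherever $V>M\varepsilon$.

We claim that $F=J_0$ and $F=J_\varepsilon^\pm$ satisfy
$$V(\mathbf x)|F(\mathbf x)-F(\mathbf y)|\le C\|\mathbf x-\mathbf y\|, \tag{5}$$
with $C$ independent of $\varepsilon\le1$. This is trivial if $\|\mathbf x-\mathbf y\|\ge V(\mathbf x)/(4L)$. Otherwise $\mathbf x$ and $\mathbf y$ have the same pattern and $V(\mathbf y)\ge V(\mathbf x)/2$. This settles $J_0$, and also $J_\varepsilon^\pm$ when $V(\mathbf x)>2M\varepsilon$. Finally, $D_\varepsilon$ is Lipschitz uniformly in $\varepsilon$, because $\rho(H_{x,\phi},H_{y,\phi})\le L\|x-y\|$. So $J^\pm_\varepsilon$ is $(C/\varepsilon)$-Lipschitz, which settles the case $V(\mathbf x)\le2M\varepsilon$.

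By (2), $E|(J_\varepsilon^\pm-J_0)(\mathbf X_1)|\le C\varepsilon$. By (2), (5), Lemma 3.6 and dominated convergence, the sum of the absolute autocovariances of $(J_\varepsilon^\pm-J_0)(\mathbf X_t)$ tends to $0$ with $\varepsilon$. The average of this sequence therefore differs from its mean by $o_P(n^{-1/2})$. Lemma 3.8 evaluates the mean, and we obtain
$$
\frac1{n'}\sum_{t\le n'}(J_\varepsilon^\pm-J_0)(\mathbf X_t)=\varepsilon\int\big(g(H(x))-g(H(y))\pm\tfrac52\delta\big)\,d\mu_\pi+o(\varepsilon)+o_P(n^{-1/2}).
$$
This holds simultaneously for the finitely many $g$.

If $\|G_m-g\|_\infty\le\delta$, replacing $g$ by $G_m$ changes the integral by at most $2\delta|\mu_\pi|$. Since $Q(H(x))=Q(H(y))$ for $\mu_\pi$-almost all $(x,y)$,
$$\varepsilon\int\big(G_m(H(x))-G_m(H(y))\big)\,d\mu_\pi=\frac1m\sum_{j\le m}\psi_\pi(Y_j).$$
By (4), outside an event of probability at most $\delta$, the remainder in (3) is bounded by $5\delta|\mu_\pi|m^{-1/2}+o_P(n^{-1/2}+m^{-1/2})$. As $\delta$ is arbitrary, (3) follows for $\pi\in S_p$.

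The $k$-th summand of $\psi_\pi$ cancels that of the permutation with ranks $k$ and $k+1$ exchanged. Hence $\sum_{\pi\in S_p}\psi_\pi=0$. Summing (3) over $S_p$ shows that the patterns with ties have total frequency $o_P(n^{-1/2}+m^{-1/2})$. This is (3) for those patterns.

By (2), (5) and Lemma 3.6, $I_t$ is 1-approximating with constants $C\sqrt{a_k}$. The same lemma, applied with the distance to $\partial H$, gives such constants for $1_H(Y_t)$, uniformly in $H$. By Fubini's theorem it gives them for $\psi_\pi(Y_t)$. Now (a) and (b) follow from (3) and (1). ∎

The first lemma is a uniform version of an argument of Schnurr and Dehling (2017) and Betken and Schnurr (2024, Lemma 3.9).

**Lemma 3.6.** *Let $U$ be weakly dependent. Let $v\ge0$ and $|F|\le1$ be measurable functions with $P(v(U_1)\le r)\le Kr$ for all $r>0$ and $v(x)|F(x)-F(y)|\le K\|x-y\|$ for all $x,y$. Then $F(U_t)$ is 1-approximating with constants $3K\sqrt{a_k}$. Its autocovariances are at most $2E|F(U_1)|$ in modulus. At lags larger than $3k$ they are also at most $C(\sqrt{a_k}+\beta_k)$ in modulus, where $C$ depends only on $K$.*

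*Proof.* We have $E|F(U_t)-F(U_t^{(k)})|\le2Kr+Ka_k/r$ for every $r>0$, and the infimum over $r$ is at most $3K\sqrt{a_k}$. The first covariance bound follows from $|F|\le1$. For the second, replace both variables by their approximants. This changes the covariance by at most $12K\sqrt{a_k}$, and the covariance of the approximants is at most $C\beta_k$ in modulus. ∎

**Lemma 3.7.** *Under (R) and (W), Lebesgue-almost every $x\in O$ has exactly one minimal direction.*

*Proof.* Minimal directions exist by continuity. Let $N$ be the set of $(x,v)\in O\times\mathbb R^d$ such that $x$ has minimal directions $\phi,\phi'$ with $\langle v,\phi\rangle>0>\langle v,\phi'\rangle$. This set is $\sigma$-compact. For $(x,v)\in N$, the line $x+\mathbb Rv$ lies in $H_{x,\phi}\cup H_{x,\phi'}$, so $x$ maximizes $D$ on this line.

Let $N'$ be the set of $(x,v)\in O\times\mathbb R^d$ for which $\{t:x+tv\in O,\ D(x+tv)=D(x)\}$ has positive length. By (W), every level set of $D$ in $O$ is a null set. Hence $N'$ is null, by Fubini's theorem.

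If $(x,v)\in N\setminus N'$, then $x$ is the only maximizer on its line, since the maximizers form an interval and $O$ is open. For fixed $v$, such points $x$ meet every line parallel to $v$ at most once. Thus $N$ is null.

If $x$ has two minimal directions $\phi\ne\phi'$, then $(x,v)\in N$ for all $v$ near $\phi-\phi'$. So these points $x$ form a null set. ∎

**Lemma 3.8.** *In the notation of the proof of Theorem 3.2,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E(J_\varepsilon^\pm-J_0)(\mathbf X_1)=\int\big(g(H(x))-g(H(y))\pm\tfrac52\delta\big)\,\mu_\pi(dx,dy).$$

*Proof.* Fix a sequence $\varepsilon\downarrow0$. Put $\gamma_\varepsilon=(D_\varepsilon-D)/\varepsilon$ and $\gamma(x)=g(H(x))$, and note that $|\gamma_\varepsilon|\le\|g\|_\infty$.

We first differentiate the minimum in the usual way (Danskin, 1967; Massé, 2004). Suppose that $x$ has a unique minimal direction, and let $\phi_\varepsilon$ attain $D_\varepsilon(x)$. By compactness $\phi_\varepsilon\to\phi(x)$. Moreover,
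$$g(H_{x,\phi_\varepsilon})\le\gamma_\varepsilon(x)\le g(H(x)).$$
So $\gamma_\varepsilon\to\gamma$ almost everywhere on $O$.

Let $A_k^\varepsilon$ be the $k$-th factor of $J^\pm_\varepsilon$, and let $A_k^0=1\{D(x_k)>D(x_{k+1})\}$. The two agree when $|D(x_k)-D(x_{k+1})|>M\varepsilon$. Write
$$J_\varepsilon^\pm-J_0=\sum_{k<p}(A_k^\varepsilon-A_k^0)\prod_{l<k}A_l^\varepsilon\prod_{l>k}A_l^0. \tag{6}$$
Fix $k$. Let $w_k^\varepsilon(x,y)$ be the integral of $f\prod_{l<k}A_l^\varepsilon\prod_{l>k}A_l^0$ over all variables except $x_k=x$ and $x_{k+1}=y$. Thus $w_k^0=w_k$ and $0\le w_k^\varepsilon\le h\otimes h$.

By (W) and Scheffé's lemma, the section of $f$ at $(x,y)$ depends continuously in $L^1$ on $(x,y)\in O^2$. If $(x',y')\to(x,y)$ and $\varepsilon\to0$, the factors with $l\ne k$ converge for almost all values of the other variables, because level sets are null. This remains true if $\varepsilon=0$ is allowed. Consequently $w_k$ is continuous, and $w_k^\varepsilon\to w_k$ uniformly on compact subsets of $O^2$.

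Let $\kappa_\varepsilon$ be the image of $\varepsilon^{-1}\eta\otimes\eta$ under $(x,y)\mapsto(x,y,(D(x)-D(y))/\varepsilon)$, restricted to $O^2\times[-M,M]$. The expectation of the $k$-th term of (6), divided by $\varepsilon$, equals $\int\Psi_\varepsilon\,d\kappa_\varepsilon$, where
$$\Psi_\varepsilon(x,y,u)=\frac{w_k^\varepsilon(x,y)}{h(x)h(y)}\Big(\chi^\pm\big(u+\gamma_\varepsilon(x)-\gamma_\varepsilon(y)\big)-1\{u>0\}\Big),\qquad|\Psi_\varepsilon|\le1.$$
Define $\Psi$ in the same way with $w_k$ and $\gamma$.

The measure $\kappa=\int\eta_s\otimes\eta_s\,ds$ is finite. Both of its marginals equal $\ell(D(x))\,\eta(dx)$, which is absolutely continuous. For Borel sets $B,B'\subset O$ and $E\subset[-M,M]$, continuity of translations in $L^2$ gives
$$\kappa_\varepsilon(B\times B'\times E)=\int_E\int\eta_{s+\varepsilon u}(B)\,\eta_s(B')\,ds\,du\longrightarrow\kappa(B\times B')\,|E|. \tag{7}$$

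By the theorems of Lusin and Egorov, there is a compact set $K\subset O$ on which $h$ and $\gamma$ are continuous and $\gamma_\varepsilon\to\gamma$ uniformly, with $\kappa(O^2\setminus K^2)$ as small as we wish. By (7), the $\kappa_\varepsilon$-mass outside $K^2\times[-M,M]$ tends to $2M\kappa(O^2\setminus K^2)$. On $K^2\times[-M,M]$ we have $\Psi_\varepsilon\to\Psi$ uniformly, and $\Psi$ is a uniform limit of linear combinations of indicators of Borel rectangles. Hence (7) yields
$$\int\Psi_\varepsilon\,d\kappa_\varepsilon\to\int\int_{-M}^M\Psi\,du\,d\kappa.$$
Finally, for $|a|\le2\|g\|_\infty$,
$$\int_{-M}^M\big(\chi^\pm(u+a)-1\{u>0\}\big)\,du=a\pm\tfrac52\delta.$$
Summing over $k$ proves the lemma. ∎

## 4 Depth patterns based on a non-stationary path

We now take $d\ge2$ and $Y=X$, and assume only that the increments $X_{t+1}-X_t$ are stationary and ergodic. There need not be a marginal distribution for $Q^{(n)}$ to approach. In place of the absence of depth ties we assume
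$$P(\langle X_j-X_1,\phi\rangle=0)=0\qquad\text{for all }\phi\in\mathcal S^{d-1},\ 2\le j\le p. \tag{8}$$
Let $p_\phi(\pi)$ be the probability that $\langle X_1,\phi\rangle,\dots,\langle X_p,\phi\rangle$ have rank vector $\pi$, where the smallest value has rank $1$. Write
$$p_\phi=(p_\phi(\pi))_{\pi\in T_p},\qquad \hat q_n=(\hat q_{n,n}(\pi))_{\pi\in T_p},\qquad\mathcal P=\operatorname{conv}\{p_\phi:\phi\in\mathcal S^{d-1}\}.$$
By (8), $p_\phi$ is continuous in $\phi$, so $\mathcal P$ is compact.

**Definition 4.1.** The path $X$ *spreads in all directions* if, for every non-empty open cone $\Gamma$ with apex $0$,
$$c(\Gamma):=\inf_{R>0}\ \sup_{k\ge1}\ P\big(X_{1+k}-X_1\in\Gamma,\ \|X_{1+k}-X_1\|>R\big)>0.$$

**Theorem 4.2.** *Let $X$ have stationary ergodic increments and satisfy (8).*

*(a) If $X$ spreads in all directions, then almost surely every limit point of $(\hat q_n)$ lies in $\mathcal P$.*

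*(b) Suppose that, for some $s_n\to\infty$, the processes $((X_{1+\lfloor nu\rfloor}-X_1)/s_n)_{u\in[0,1]}$ converge in distribution in Skorokhod space to a Brownian motion with non-singular covariance matrix. Then almost surely the set of limit points of $(\hat q_n)$ equals $\mathcal P$. In particular, almost surely,*
$$\liminf_n\hat q_{n,n}(\pi)=\min_\phi p_\phi(\pi),\qquad\limsup_n\hat q_{n,n}(\pi)=\max_\phi p_\phi(\pi),$$
*so $\hat q_{n,n}(\pi)$ converges if and only if $p_\phi(\pi)$ does not depend on $\phi$.*

**Corollary 4.3.** *Let the increment sequence be stationary, ergodic and rotation invariant in law, with $X_j\ne X_1$ almost surely for $2\le j\le p$. If $(X_k-X_1)_k$ is not tight, then $\hat q_n$ converges almost surely to the ordinal pattern distribution of the first coordinate of $X$.*

*Proof.* Rotation invariance gives (8) and makes $p_\phi$ constant in $\phi$. Finitely many rotated copies of any non-empty open cone cover $\mathbb R^d\setminus\{0\}$. So non-tightness implies that $X$ spreads in all directions, and part (a) applies. ∎

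**Remark 4.4.** The case excluded in the corollary is the stationary one. Partial sums of a stationary ergodic sequence are tight exactly when the sequence is a coboundary (Schmidt, 1977). Then $X$ is a stationary ergodic series up to one random translation, which does not affect $\hat q_n$. If this series has no depth ties, Theorem 3.1 applies.

*Proof of Theorem 4.2.* For $t\le n$, choose a direction $\phi_t=\phi_{n,t}$ that is minimal for $Q^{(n)}$ at $X_t$, using the same direction for equal points. The proof rests on the implication
$$\langle X_s-X_t,\phi_t\rangle>0\quad\Longrightarrow\quad D_{Q^{(n)}}(X_s)<D_{Q^{(n)}}(X_t). \tag{9}$$
It holds because $H_{X_s,\phi_t}$ is contained in $H_{X_t,\phi_t}$ and misses the atom $X_t$. In Lemma 4.7 below we deduce from (9) that, if $X$ spreads in all directions, then
$$\frac1n\sum_{t<n}\|\phi_{t+1}-\phi_t\|\to0\qquad\text{almost surely.} \tag{10}$$

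(a) Call a window $\mathbf x$ *$(u,\varepsilon)$-degenerate* if $|\langle x_j-x_i,u\rangle|\le\varepsilon\|x_j-x_i\|$ for some $i<j$. Let $\omega(\varepsilon)$ be the supremum over $u\in\mathcal S^{d-1}$ of the probability that $\mathbf X_1$ is $(u,\varepsilon)$-degenerate. By (8), compactness and Fatou's lemma, $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Also $|p_u(\pi)-p_\phi(\pi)|\le\omega(\varepsilon)$ whenever $\|u-\phi\|\le\varepsilon$.

Fix a rational $\varepsilon>0$. Take a finite Lipschitz partition of unity $(\chi_l)$ on the sphere, with $\chi_l$ supported within distance $\varepsilon/2$ of a unit vector $u_l$. By (10), all but $o(n)$ times $t$ satisfy $\|\phi_{t+i}-\phi_t\|\le\varepsilon/2$ for $0\le i<p$.

Consider such a $t$. Suppose that $\chi_l(\phi_t)>0$ and that $\mathbf X_t$ is not $(u_l,\varepsilon)$-degenerate. Then $\langle X_{t+j}-X_{t+i},u_l\rangle>0$ implies $\langle X_{t+j}-X_{t+i},\phi_{t+i}\rangle>0$. By (9), the empirical depth pattern of $\mathbf X_t$ is the rank vector of its projection onto $u_l$.

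Let $\zeta_{l,t}$ indicate that this rank vector is $\pi$, and let $\zeta'_{l,t}$ indicate $(u_l,\varepsilon)$-degeneracy. We have shown that
$$\Big|\hat q_{n,n}(\pi)-\frac1n\sum_{l}\sum_{t\le n}\chi_l(\phi_t)\zeta_{l,t}\Big|\le\frac1n\sum_{l}\sum_{t\le n}\chi_l(\phi_t)\zeta'_{l,t}+o(1).$$
Both indicator sequences are functions of the increments, hence stationary and ergodic. By (10) and Lemma 4.5, we may replace them by their means. Therefore
$$\limsup_n\Big|\hat q_{n,n}(\pi)-\frac1n\sum_{t\le n}p_{\phi_t}(\pi)\Big|\le2\omega(\varepsilon).$$
Letting $\varepsilon\downarrow0$ gives
$$\hat q_n-\frac1n\sum_{t\le n}p_{\phi_t}\to0\qquad\text{almost surely,} \tag{11}$$
which proves (a).

(b) The limiting Brownian motion at time $1$ lies in any non-empty open cone with positive probability. So $X$ spreads in all directions, and (a) and (11) hold.

Put $\nu_n=n^{-1}\sum_{t\le n}\delta_{(X_t-X_1)/s_n}$. Let $\nu$ be a probability measure with a positive continuous density on $\mathcal S^{d-1}$, and let $\operatorname{dist}$ denote the Prokhorov distance. The measure $\nu$ is a weak limit of occupation measures of continuous paths on $[0,1]$ starting at $0$. These paths lie in the support of the Brownian motion. Hence
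$$\liminf_nP(\operatorname{dist}(\nu_n,\nu)<\varepsilon)>0\qquad\text{for every }\varepsilon>0.$$
Shifting the increment sequence translates $\nu_n$ by $O(1/s_n)$ and moves mass $1/n$. So $\liminf_n\operatorname{dist}(\nu_n,\nu)$ is shift invariant, and by ergodicity it is almost surely constant. The last display forces this constant to be $0$.

Thus, almost surely, $\nu_n\to\nu$ along a subsequence, to which we now restrict. Let $x_n\to x\in\mathcal S^{d-1}$, let $u_n$ be minimal for $\nu_n$ at $x_n$, and suppose that $u_n\to u$. Since $d\ge2$, hyperplanes are $\nu$-null, and therefore
$$\nu(H_{x,u})=\lim\nu_n(H_{x_n,u_n})\le\lim\nu_n(H_{x_n,x})=\nu(H_{x,x})=0.$$
This forces $u=x$, since otherwise $H_{x,u}$ contains a spherical cap of positive measure.

Minimal directions are unchanged by translations and dilations. By the extended continuous mapping theorem, $n^{-1}\sum_t\delta_{\phi_t}\to\nu$ weakly. By (11), $\int p_\phi\,\nu(d\phi)$ is then a limit point of $(\hat q_n)$. Countably many choices of $\nu$ give a dense subset of $\mathcal P$, and the set of limit points is closed. ∎

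It remains to prove (10). We first record that slowly varying weights do not correlate with an ergodic sequence, even if they are chosen after observing it.

**Lemma 4.5.** *Let $(\zeta_t)$ be stationary and ergodic with values in $[0,1]$. Almost surely the following holds for all arrays $u_{n,t}\in[0,1]$. Along any subsequence on which $\limsup n^{-1}\sum_{t<n}|u_{n,t+1}-u_{n,t}|\le s$,*
$$\limsup\Big|\frac1n\sum_{t\le n}u_{n,t}(\zeta_t-E\zeta_1)\Big|\le\inf_{N\ge1}\Big(Ns+E\Big|\frac1N\sum_{i\le N}\zeta_i-E\zeta_1\Big|\Big).$$
*The right-hand side vanishes at $s=0$ and tends to $0$ as $s\downarrow0$.*

*Proof.* Put $\tilde\zeta_t=\zeta_t-E\zeta_1$. For $0\le i<N$, replacing $\tilde\zeta_t$ by $\tilde\zeta_{t+i}$ changes $\sum_{t\le n}u_{n,t}\tilde\zeta_t$ by at most $2N+N\sum_{t<n}|u_{n,t+1}-u_{n,t}|$. Average over $i$, bound the weights by $1$, and apply the ergodic theorem to $|N^{-1}\sum_{i<N}\tilde\zeta_{t+i}|$. The last assertion follows from the mean ergodic theorem. ∎

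**Lemma 4.6.** *Let $X$ spread in all directions. Almost surely the following holds for every non-empty open cone $\Gamma$ and all $R,\delta>0$. For large $n$, every set $A\subset\{1,\dots,n\}$ with $|A|\ge\delta n$ contains $s,t$ such that $X_s-X_t\in\Gamma$ and $\|X_s-X_t\|>R$.*

*Proof.* It suffices to treat integer $R$ and a countable family of circular cones. We may therefore fix $R$ and a circular cone $\Gamma$. Let $\Gamma'$ have the same axis and half the angle, and put $c=c(\Gamma')/3$.

We first show that for every $J$ there is a $k$ such that the events
$$E_t=\big\{X_{t+k+j}-X_{t+i}\text{ lies in }\Gamma\text{ and has norm}>R,\text{ for all }0\le i,j\le J\big\}$$
have probability at least $c$. Choose $M$ with $P(\max_{i\le J}\|X_{1+i}-X_1\|>M)\le c/2$. Next choose $R'$ so large that, for $z\in\Gamma'$ with $\|z\|>R'$, every point within distance $2M$ of $z$ lies in $\Gamma$ and has norm larger than $R$. Finally choose $k$ such that $X_{1+k}-X_1$ is such a vector $z$ with probability at least $2c$. A union bound gives $P(E_t)\ge c$. Note that $c$ does not depend on $J$.

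Fix an outcome for which Lemma 4.5 holds for all these countably many sequences $(1_{E_t})$. Suppose that sets $A_n$ with $|A_n|\ge\delta n$ violate the claim along a subsequence. Put $A_n^J=A_n-\{0,\dots,J\}$. By a diagonal argument, we may assume that $|A_n^J|/n\to\alpha_J$ for every $J$. Then $\alpha_J\uparrow\alpha$ for some $\alpha\in[\delta,1]$. Fix $J$ with $\alpha-\alpha_J\le c\alpha/4$, and take the corresponding $k$ and $E_t$.

For $K\ge J+k$, both $A_n^J$ and $A_n^J-k$ are subsets of $A_n^K$. If $t\ge1$ belongs to both, then $E_t$ fails, by the choice of $A_n$. Hence
$$\limsup\frac1n\sum_{t\le n}1_{A_n^K}(t)\,1_{E_t}\le2(\alpha_K-\alpha_J)\le\frac{c\alpha}2.$$
On the other hand, $A_n^K$ is a union of intervals with more than $K$ elements each. So Lemma 4.5 applies to its indicator with $s=2/K$. It shows that the left-hand side is at least $c\alpha_K-o(1)$ as $K\to\infty$. This is a contradiction. ∎

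The last step is modelled on the cone argument which shows that a convex function is differentiable outside countably many Lipschitz hypersurfaces (see Zajíček, 1979).

**Lemma 4.7.** *If $X$ spreads in all directions, then (10) holds.*

*Proof.* Fix an outcome for which Lemma 4.6 holds, as does the ergodic theorem for the events $\{\|X_{t+1}-X_t\|>M\}$, $M\in\mathbb N$. Suppose that (10) fails. Then, for some $\varepsilon>0$ and infinitely many $n$, at least $\varepsilon n$ times $t<n$ satisfy $\|\phi_{t+1}-\phi_t\|\ge\varepsilon$. Choose $M$ such that eventually fewer than $\varepsilon n/2$ of the steps are longer than $M$.

Apply the pigeonhole principle to a finite $\varepsilon/16$-net of the sphere. We obtain $\delta>0$, unit vectors $u,u'$ with $\|u-u'\|\ge\varepsilon/2$ and, for infinitely many $n$, a set $A_n$ of at least $\delta n$ times $t<n$ with
$$\|\phi_t-u\|\le\varepsilon/16,\qquad\|\phi_{t+1}-u'\|\le\varepsilon/16,\qquad\|X_{t+1}-X_t\|\le M.$$
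Put $v=(u-u')/\|u-u'\|$, so that $\langle v,u\rangle=-\langle v,u'\rangle\ge\varepsilon/4$. By Lemma 4.6, for large $n$ there are $s,t\in A_n$ such that $z=X_s-X_t$ satisfies
$$\big\|z/\|z\|-v\big\|<\varepsilon/16,\qquad\|z\|>8M/\varepsilon.$$
Both $\langle z,\phi_t\rangle$ and $\langle-z,\phi_{s+1}\rangle$ are then at least $\varepsilon\|z\|/8>M$. Since $\|X_{s+1}-X_s\|\le M$,
$$\langle X_{s+1}-X_t,\phi_t\rangle>0\qquad\text{and}\qquad\langle X_t-X_{s+1},\phi_{s+1}\rangle>0.$$
By (9), each of $X_t$ and $X_{s+1}$ is strictly deeper than the other. This is impossible. ∎

## 5 Application: models for animal movement

Betken and Schnurr (2024, Section 5) compare the tracks of seal pups with simulated planar walks. In their models without attraction to a center, the step lengths are i.i.d. exponential. Independently of these, the heading changes by i.i.d. angles $\Theta_t\in(-180^\circ,180^\circ]$. The angles are uniform, or von Mises distributed around $0^\circ$ or $180^\circ$. Their best-fitting model is of this kind.

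None of these walks is stationary, but Corollary 4.3 covers all of them when depth is computed from the path itself.

**Proposition 5.1.** *For these walks, let $p=3$ and $\vartheta=E|\Theta_1|/180^\circ$. Almost surely,*
$$\hat q_{n,n}(\pi)\to\begin{cases}(1-\vartheta)/2,&\pi\in\{(1,2,3),(3,2,1)\},\\ \vartheta/4,&\text{for the other four }\pi\in S_3.\end{cases}$$

*Proof.* Rotating the whole path does not change its depth patterns, so we may take the first heading to be uniform. The headings then form a stationary Markov chain satisfying Doeblin's condition. Hence the increments are stationary, ergodic and rotation invariant. Clearly $X_j\ne X_1$ almost surely for $j>1$.

Given the headings, one coordinate of $X_{1+k}-X_1$ has variance at least a constant times $k$. It is a sum of independent variables with uniformly bounded third moments. The Berry–Esseen inequality therefore excludes tightness, and Corollary 4.3 applies.

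The first coordinates of two consecutive steps have opposite signs with probability $\vartheta$. Their joint law is invariant under exchanging them and under changing both signs. So the two monotone patterns are equally likely, and so are the other four. ∎

For uniform angles the limits are $1/4$ and $1/8$, the values known for symmetric univariate walks (Bandt and Shiha, 2007). They agree with the simulated frequencies $0.2482$, $0.249$ and $0.126$ in Table 2 of Betken and Schnurr (2024).

Without isotropy, convergence can fail. Consider i.i.d. centered steps with a density and finite variance, whose first coordinate is positive with a probability other than $1/2$. For $p=2$ we then have $p_{e_1}\ne p_{-e_1}$. By Theorem 4.2(b), the frequency of steps towards greater depth almost surely has no limit.

## 6 Discussion

For stationary series, depth pattern frequencies can be computed from the observed sample alone. Under the assumptions of Theorem 3.2 this preserves the rate $\sqrt n$ and asymptotic normality. The variance for known $Q$, however, is in general no longer the correct one.

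For spreading paths the frequencies have a different meaning. Most windows see the depth contours as parallel hyperplanes, so the frequencies describe projected increments. In the models of Section 5, patterns of order three asymptotically measure the mean absolute turning angle and nothing else.

Several cases are left open. Theorem 3.2 assumes continuous densities and bounded projection densities of $Q$, which are not needed when $Q$ is known. If the reference series is a functional of a mixing process and not itself mixing, it also requires a polynomial rate in place of summability. Theorem 4.2 gives no rate of convergence, and it does not cover walks with a drift.

## Appendix A: The halfspace empirical process

**Proposition A.1.** *Assume (R), and let $G_m=\sqrt m(Q^{(m)}-Q)$. For every $\delta>0$ there are finitely many bounded $\rho$-Lipschitz functions $g_l$ on $\mathcal H$ such that $P(\min_l\|G_m-g_l\|_\infty\le\delta)\ge1-\delta$ for all large $m$.*

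*Proof.* Since $\mathcal H$ is a VC class, it has $2^{-j}$-nets $\mathcal N_j$ for $\rho$ with $\log|\mathcal N_j|\le Cj$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Apply Lemma 3.6 to $F=1_H$ or $F=1_H-1_{H'}$, with $v$ the distance to the bounding hyperplanes. For all $N$ this gives
$$\frac1N\operatorname{Var}\sum_{t\le N}F(Y_t)\le C\,E|F(Y_1)|+C\sum_k\min\big(E|F(Y_1)|,\sqrt{a_k}+\beta_k\big). \tag{12}$$
We show below that $G_m$ is asymptotically equicontinuous, that is, for every $\delta>0$,
$$\lim_{r\downarrow0}\limsup_m P\Big(\sup_{\rho(H,H')\le r}|G_m(H)-G_m(H')|>\delta\Big)=0. \tag{13}$$
Given (13), take a fine finite net $(H_i)$ and a Lipschitz partition of unity $(\chi_i)$ supported in small balls around its points. With high probability, $G_m$ is uniformly close to $\sum_iG_m(H_i)\chi_i$. By (12), the coefficients are bounded in probability, so they can be rounded to a finite grid. This proves the proposition.

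*Absolutely regular $Y$.* For a stationary absolutely regular sequence with summable coefficients, the empirical process over a suitably measurable VC class converges weakly to a tight Gaussian process (Rio, 1998). This gives asymptotic equicontinuity for the standard deviation pseudometric of the limit. By (12), that pseudometric tends to $0$ uniformly as $\rho$ does. Hence (13) holds.

*Functionals with $\sqrt{a_k}+\beta_k=O(k^{-b})$.* We couple with independent blocks, following the approach of Borovkova et al. (2001). Choose $\tau$ with $1/(2b)<\tau<1/2$. Put $k=\lceil m^\tau\rceil$ and $r=k^{-b}=o(m^{-1/2})$. Split $\{1,\dots,m\}$ into consecutive blocks of length $3k$, the last one possibly shorter.

The coupling lemma of Berbee (1979) replaces finitely many random vectors by independent copies. Each copy differs from its original with probability at most the absolute regularity coefficient between that original and its predecessors. Apply it to the blocks of approximants $Y_t^{(k)}$, separately for odd and even blocks. Then draw, independently for each block, vectors $Y^*_t$ from the conditional law of the $Y$-block given the copied approximants.

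The $Y^*$-blocks have the same laws as the $Y$-blocks, and blocks of equal parity are independent. Moreover,
$$P(\|Y_t-Y_t^*\|>r)\le\beta_k+2a_k/r\le Cr.$$
Let $G_m^*$ be the empirical process of $Y^*$. Let $H^+$ and $H^-$ arise from $H$ by moving its boundary outwards and inwards by $r$. Only $o_P(\sqrt m)$ indices satisfy $\|Y_t-Y_t^*\|>r$, and $\rho(H,H^\pm)\le Lr$. So, uniformly in $H$,
$$G_m^*(H^-)-o_P(1)\le G_m(H)\le G_m^*(H^+)+o_P(1).$$
It therefore suffices to prove (13) for $G_m^*$.

Let $\mathcal F$ be a class of differences $1_H-1_{H'}$ with $\rho(H,H')\le s$, having at most $N\ge2$ distinct restrictions to any $2m$ points. For its members, (12) is bounded by $Cs^{2\theta}$, where $2\theta=1-1/b$.

Fix a parity. Let $\xi_i(F)$ be the sum of $F(Y_t^*)$ over the $i$-th block of that parity, minus the same sum for an independent copy of the block. Then $|\xi_i(F)|\le6k$. Put $T=E\sup_{\mathcal F}\sum_i\xi_i(F)^2$. Symmetrization and the sub-Gaussian maximal inequality for $N$ Rademacher sums give
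$$E\sup_{\mathcal F}\Big|\sum_i\xi_i(F)\Big|\le C\sqrt{T\log N},\qquad T\le Cms^{2\theta}+Ck\sqrt{T\log N}.$$
Solving for $T$ and adding the two parities, we obtain
$$E\sup_{\mathcal F}|G_m^*(F)|\le C\big(s^\theta\sqrt{\log N}+km^{-1/2}\log N\big).$$

Now chain through the nets $\mathcal N_{j_0},\dots,\mathcal N_{j_1}$, where $j_1=\lceil\log_2m\rceil$. The links at level $j$ have $s\le C2^{-j}$ and $\log N\le Cj$. The last links, from $\mathcal N_{j_1}$ to $\mathcal H$, have $s\le1/m$ and, by Sauer's lemma, $\log N\le C\log m$. Hence
$$E\sup_{\rho(H,H')\le2^{-j_0}}|G_m^*(H)-G_m^*(H')|\le C\sum_{j\ge j_0}2^{-\theta j}\sqrt j+Ckm^{-1/2}\log^2m.$$
Letting $m\to\infty$ and then $j_0\to\infty$ proves (13). ∎

## References

Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 1345–1367.

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88, 174102.

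Bandt, C. and Shiha, F. (2007). Order patterns in time series. *J. Time Ser. Anal.* 28, 646–665.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Betken, A., Micali, G. and Schmidt-Hieber, J. (2025). Ordinal patterns based change point detection. arXiv:2502.03099.

Betken, A. and Schnurr, A. (2024). Depth patterns and their applications in animal tracking. arXiv:2401.13532.

Borovkova, S., Burton, R. and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. *Trans. Amer. Math. Soc.* 353, 4261–4318.

Danskin, J. M. (1967). *The Theory of Max-Min.* Springer, Berlin.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* 10, 397–419.

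Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probab. Theory Related Fields* 111, 585–608.

Schmidt, K. (1977). *Cocycles on Ergodic Transformation Groups.* Macmillan, Delhi.

Schnurr, A. and Dehling, H. (2017). Testing for structural breaks via ordinal pattern dependence. *J. Amer. Statist. Assoc.* 112, 706–720.

Silbernagel, A., Ruiz Marín, M. and Schnurr, A. (2026). The symbolic correlation integral: from functional limit theory to change-point detection. arXiv:2612.34557.

Sinn, M. and Keller, K. (2011). Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. *Comput. Statist. Data Anal.* 55, 1781–1790.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 340–348.

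Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. *Ann. Statist.* 34, 2879–2896.
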